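# Learning Bounded Treewidth Bayesian Networks: A Short Proof by Simplicial Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Elidan and Gould (2008) learn a Bayesian network by adding chains of arcs while maintaining a triangulation of the model. Their main theorem states that this takes time polynomial in both the number of variables and the treewidth bound. We give a short proof of that theorem, for the same algorithm. Deleting simplicial nodes isolates the part of the graph that an update can change, and on that part the updated graph is a triangulated polygon with a cone on each side. This shows at once that the update is efficient, is a valid triangulation, and raises the width by at most one. We also show that their separate claim about the width added by a whole chain is false as stated, and we obtain that guarantee with a small change to the chain search.

**Keywords:** Bayesian networks, structure learning, bounded treewidth, chordal graphs, simplicial nodes

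## 1. Introduction

Exact inference in a Bayesian network is tractable when its treewidth is small, so it is natural to bound the treewidth during learning. Chow and Liu (1968) solved the problem for trees. For larger bounds, exact methods take exponential time (Korhonen and Parviainen, 2013). Practical methods search over $k$-trees (Nie et al., 2014; Scanagatta et al., 2016) or elimination orders (Benjumeda et al., 2019). The method of Elidan and Gould (2008), henceforth EG, starts from a tree and adds many arcs per round. Its running time is polynomial even in the treewidth bound (EG, Theorem 3.1).

The difficulty in that theorem lies in updating the triangulation. The update needs all nodes on a possibly exponential family of induced paths. EG find them using chordality, so they must also prove that chordality is preserved. Their argument, the only one we know for this algorithm, has three parts:

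- a case analysis of induced cycles, including cycles created by the added chords (their Lemma 4.7);
- a case analysis of growing cliques (their Theorems 4.2 and 4.8);
- a repeatedly restarted maximum cardinality search, with its own correctness proof (their Lemma 4.9).

In this work we replace all three by one deletion lemma and one gluing argument. The only facts about chordal graphs that we take without proof are two textbook statements of Dirac (1961).

The ingredients have a history. Our deletion lemma is a form of the theorem of Farber and Jamison (1986) that each non-simplicial node of a chordal graph lies on an induced path between simplicial nodes. We prove the form we need. Deletion around a protected set is the selective reduction of Tarjan and Yannakakis (1984), applied to graphical models by Madigan and Mosurski (1990). Restoring chordality by edges at one endpoint of a new edge was studied by Berry et al. (2006). The learning algorithm, the zigzag update and the dynamic programming approach are due to EG. Our contribution is the shorter analysis and the correction concerning chains.

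Section 2 fixes notation and Section 3 states the results. Section 4 treats a single arc and Section 5 treats several. Section 6 completes the proofs, and Section 7 discusses their scope.

## 2. Background

We first collect the definitions and elementary facts used below.

### 2.1 Bayesian Networks

A network structure is a directed acyclic graph $G$ on $n\ge2$ nodes. The *family* of a node consists of the node and its parents. The score of $G$ is a sum of one term per family, and the *gain* $\Delta(e)$ of an arc $e$ is the change in score when $e$ is added. As any polynomial bound requires, we assume that a family score can be evaluated in polynomial time.

A *candidate* is an arc outside $G$ whose addition leaves $G$ acyclic. A *topological ordering* lists parents before children. A candidate is *forward* if its tail precedes its head in the given ordering.

### 2.2 Triangulations and Treewidth

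For an undirected graph $H$, write $H[X]$ for the subgraph induced by $X$ and $\omega(H)$ for the largest size of a clique. A path or cycle is *induced* if it has no chord. The graph is *chordal* if it has no induced cycle of length at least four, and its *width* is then $\omega(H)-1$.

The *moral graph* of $G$ joins any two nodes that lie in a common family. A *moralized triangulation* is a chordal graph on the same nodes that contains the moral graph. The *treewidth* of $G$ is the least width of such a triangulation.

A node is *simplicial* if its neighbors form a clique. We use the following facts (Dirac, 1961).

**(D1)** In a chordal graph, an inclusion-minimal set separating two given non-adjacent nodes is a clique.

**(D2)** A chordal graph is complete or has two non-adjacent simplicial nodes.

We also use two operations that preserve chordality.

- **Coning** joins one node, old or new, to all the others. That node lies on no induced cycle of length at least four, and $\omega$ grows by at most one.
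- **Gluing** takes the union of two chordal graphs whose common nodes form a clique in both. Every clique or induced cycle of the union lies in one of the two graphs, so $\omega$ is the larger of their two values.

A *block* is a maximal connected subgraph with no cut-vertex of its own. The blocks and cut-vertices of a connected graph, joined by incidence, form its *block tree*, which depth-first search finds in linear time.

## 3. Learning Bounded Treewidth Networks: Overview

The algorithm of EG is as follows. Its edge update is specified in Section 4 and its chain search in Section 6.

> **Algorithm 1: Learning with treewidth bound $K\ge1$**
>
> 1. Let $G$ be a best scoring spanning tree, directed away from its root. Let $H$ be its undirected skeleton.
> 2. While the width of $H$ is less than $K$, perform a *round*:
>    - Choose a topological ordering and search for a chain of forward candidates.
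>    - If the chain is empty, leave the loop.
>    - Add its arcs to $G$ in order, updating $H$ for each by Algorithm 2.
> 3. While some candidate of positive gain has an update of width at most $K$, add the best such candidate and update $H$.
> 4. Return $G$.

The pseudo-code of EG tests the clique size in step 2. Our proofs apply equally to that stricter test. Any polynomial-time ordering rule may be used. The rule of EG qualifies, since it needs only a topological sort, a traversal of the block tree and shortest-path distances.

**Theorem 3.1:** Algorithm 1 runs in time polynomial in $n$ and $K$. It maintains a moralized triangulation $H$ of $G$, and each added arc raises the width of $H$ by at most one.

This is the main theorem of EG together with their two guarantees for the edge update. Its proof needs only Section 4 and a count of the steps.

EG also assert that an entire chain raises the width by at most one. Example 5.2 shows that their condition on chains does not ensure this. We therefore give a corrected search, over what we call *separated* chains.

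**Theorem 3.2:** Theorem 3.1 also holds with the corrected search. Each round then adds a best scoring separated chain for the chosen ordering and raises the width by at most one. The output has treewidth at most $K$.

## 4. Treewidth-Friendly Edge Update

In this section $H$ is a moralized triangulation of $G$, the arc $s\to t$ is a candidate, and $F$ is the family of $t$ before the arc is added. Thus $F$ is a clique of $H$, and moralization requires joining $s$ to all of $F$.

**Definition 4.1:** A *route* is an induced path of $H$ from $s$ to a node of $F$. The *hull* $I$ of the candidate consists of $F\cup\{s\}$ and all nodes on routes. ∎

### 4.1 The Zigzag Triangulation

If $s$ and $F$ lie in different components, the update just joins $s$ to $F$. Otherwise, take a shortest path
$$B_0,\ c_1,\ B_1,\ \dots,\ c_M,\ B_M$$
in the block tree from a block containing $s$ to a block containing $F$, and put $c_0=s$. For $i<M$, let $I_i$ be the set of nodes on induced paths from $c_i$ to $c_{i+1}$ in $B_i$. Let $I_M$ be the set of nodes on induced paths from $c_M$ to a node of $F$ in $B_M$.

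> **Algorithm 2: Edge update for $s\to t$**
>
> 1. List the $c_i$ in the zigzag order $c_0,c_M,c_1,c_{M-1},\dots$ and join consecutive terms.
> 2. For each $i<M$, join $c_i$ to all other nodes of $I_i$.
> 3. Join $s$ to all other nodes of $I_M$.

This is Algorithm 3 of EG, with induced paths taken in the graph before the update. Step 2 includes the edges $c_ic_{i+1}$, and step 3 includes the edges from $s$ to $F$.

**Observation 4.2:** We have $I=\bigcup_i I_i$ and $I_i=I\cap B_i$. If $t$ has a parent, the edges prescribed by Algorithm 2 depend only on the set of routes.

**Proof:** A path from $s$ to $F$ is cut by $c_1,\dots,c_M$ into one piece in each $B_i$. It is induced exactly when every piece is, since a chord between pieces would give a cycle through several blocks. This proves the first statement.

A block stays connected when one node is removed. So if $|F|\ge2$, the $c_i$ are exactly the nodes common to all routes. The routes then determine the $c_i$, their order and the sets $I_i$. ∎

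### 4.2 Finding Induced Nodes

To *peel* $H$, delete a simplicial node outside $F\cup\{s\}$, and repeat in the remaining graph for as long as possible.

**Lemma 4.3: (Peeling).** *Peeling leaves exactly the hull $I$. Moreover, every induced path of $H$ with both ends in $I$ lies in $I$.*

**Proof:** Let $R$ be the set that remains. An induced path with both ends in $R$ lies in $R$, because the first of its nodes to be deleted would still have two non-adjacent neighbors. In particular $I\subseteq R$, and it remains to prove $R\subseteq I$.

Work in $H[R]$, whose simplicial nodes all lie in $F\cup\{s\}$. Any node $v\notin F\cup\{s\}$ has non-adjacent neighbors $x$ and $y$. A minimal set $Q$ separating them contains $v$ and is a clique by (D1). Let $X\ni x$ and $Y\ni y$ be components of $H[R]-Q$.

By (D2), $H[X\cup Q]$ has a simplicial node in $X$. All neighbors of this node lie in $X\cup Q$, so it is simplicial in $H[R]$. Hence $X$ meets $F\cup\{s\}$, and likewise so does $Y$. The clique $F$ cannot meet both, so we may assume that $s\in X$ and that some $p\in F$ lies in $Y$.

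Follow a shortest path from $s$ to $v$ in $H[X\cup\{v\}]$ by a shortest path from $v$ to $p$ in $H[Y\cup\{v\}]$. No edge joins $X$ to $Y$, so this is a route through $v$. ∎

Peeling takes $O(n^3)$ steps. Store for each node the number of non-adjacent pairs among its remaining neighbors, and revise these counts in $O(n^2)$ steps per deletion. Peeling with no protected nodes deletes the whole graph, by (D2). It thereby computes the width, which is the largest degree of a node at its deletion.

### 4.3 Validity and Width

We can now establish all the properties of the update together.

**Theorem 4.4:** Algorithm 2 can be carried out in $O(n^3)$ steps. Its output $H'$ is a moralized triangulation of $G\cup\{s\to t\}$, and
$$\omega(H')\le\max\{\omega(H),\ \omega(H[I])+1\}. \tag{1}$$

**Proof:** Peeling gives $I$, and the block tree gives the $c_i$ and the sets $I_i=I\cap B_i$. This proves the time bound. The graph $H'$ contains the new moral graph because $s$ is joined to $F$.

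We claim that $H'[I]$ is chordal, with cliques of size at most $\omega(H[I])+1$. If $M=0$, or if $s$ and $F$ lie in different components, then $H'[I]$ is obtained from $H[I]$ by coning at $s$, and the claim follows.

Otherwise, consider the zigzag edges together with the edges $c_ic_{i+1}$. They join each term of the zigzag list to the next two terms. They therefore form a strip of triangles bounded by the polygon $c_0c_1\cdots c_Mc_0$, or a single edge when $M=1$. The strip is chordal, and its cliques have size at most $3\le\omega(H[I])+1$. We obtain $H'[I]$ by gluing onto it

- for each $i<M$, the graph $H[I_i]$ coned at $c_i$, along the side $c_ic_{i+1}$;
- the graph $H[I_M]$ coned at $s$, along the side $c_Mc_0$.

This proves the claim.

Now restore the peeled nodes in reverse order. Every new edge has both ends in $I$, so these nodes have the same neighbors in $H'$ as in $H$. Each restoration thus glues on a clique of $H$. Hence $H'$ is chordal and satisfies (1). ∎

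## 5. Multiple Edge Updates

We next ask when several arcs together cost only one unit of width. EG use the following notion.

**Definition 5.1:** The *contaminated set* of a candidate consists of $F\cup\{s\}$ and the ends of all edges in $H'$ that are not in $H$. ∎

Corollary 5.4 of EG asserts, in particular, that arcs with pairwise disjoint contaminated sets jointly raise the width by at most one. In fact the treewidth itself can grow without bound.

**Example 5.2:** Fix $r\ge4$. With indices in $\{1,\dots,r\}$, let $G$ have the arcs
$$x\to y_i,\qquad x\to u_{ij},\quad y_i\to u_{ij}\quad(i\ne j),\qquad u_{ji}\to t_{ij}\quad(i<j).$$
Its moral graph $H$ equals its skeleton. This graph is chordal of width two, as one sees by deleting the $t$'s, then the $u$'s, then the $y$'s.

For $i<j$, consider the candidate $u_{ij}\to t_{ij}$. Its hull is the path $u_{ij},x,u_{ji},t_{ij}$, and its update adds just the edges $u_{ij}u_{ji}$ and $u_{ij}t_{ij}$. The contaminated sets $\{u_{ij},u_{ji},t_{ij}\}$ are pairwise disjoint. They even occupy disjoint intervals of the topological ordering that lists $x$, then the $y_i$, then these triples. The chain search of EG, recalled in Section 6, selects all these candidates if they alone have positive gain.

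Add them all. In the new moral graph, contract each $y_i$ with its children $u_{ij}$. The resulting $r$ nodes and $x$ form a clique. Contraction does not increase treewidth, so the treewidth has risen from two to at least $r$. ∎

Here every route passes through $x$, yet no candidate contaminates $x$. The remedy is to let the interval of a candidate begin where its hull begins.

From now on, $G$ contains a spanning tree directed away from a root, as it always does in Algorithm 1. Fix a topological ordering. The root comes first, and every other node has an earlier parent.

**Definition 5.3:** For a forward candidate $e$, let $a(e)$ be the first position in its hull and let $\ell(e)$ be the last position in its contaminated set, so that $a(e)<\ell(e)$. A *separated chain* is a sequence $e_1,\dots,e_m$ of forward candidates with $\ell(e_j)\le a(e_{j+1})$ for all $j<m$. All these positions are computed before any arc is added. ∎

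**Theorem 5.4:** Updating $H$ for the arcs of a separated chain, in order, raises its width by at most one.

**Proof:** We show by induction that when the turn of $e_j=(s\to t)$ comes, the family $F$, the routes, and the graph induced on the hull $I$ are all as they were initially. Then (1) shows that no update takes the clique size above $\omega(H)+1$.

Let $c$ be the first node of $I$, let $A$ be the set of nodes before $c$, and let $H^*$ be the current graph. By induction and Observation 4.2, the earlier updates prescribed the same edges as they would have in $H$. So all edges added so far have both ends in $A\cup\{c\}$, which gives $H^*[I]=H[I]$. The earlier heads also lie in $A\cup\{c\}$, whereas $t$ does not, so $F$ is unchanged.

It remains to show that no route of $H^*$ leaves $I$. Such a route would contain a subpath with non-adjacent ends $u,v\in I$ and interior outside $I$. Since every node but the root has an earlier parent, any two nodes of $A\cup\{c\}$ are joined by a path of $H$ with interior in $A$. Replace each added edge of the subpath by such a path. We get a walk in $H$ from $u$ to $v$ with interior outside $I$. A shortest such walk is an induced path that leaves $I$, contrary to Lemma 4.3. ∎

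## 6. Learning Optimal Chains

We now specify the two chain searches and finish the proofs.

**The original search** (EG, Algorithm 6) stores one chain per position, initially empty, and visits the positions from right to left. At position $j$, it first takes over the chain stored at $j+1$ if that is better. It then examines each forward candidate $e$ with head at $j$. Let $f$ and $\ell$ be the first and last positions contaminated by $e$. The search prefixes $e$ to the chain stored at $\ell$, and stores the result at $f$ if this improves the score there. Finally it returns the chain at position 1.

The search uses $\ell+1$ in place of $\ell$ if $e$ and the neighboring arc of the stored chain fail a pair test. Two arcs pass if their contaminated sets are disjoint. They also pass if these sets share only a cut-vertex, the two block paths do not overlap, and neither arc has both ends in one block.

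**The corrected search** needs no pair test. It sets $b(n)=0$, computes
$$b(i)=\max\Big\{\,b(i+1),\ \max_{e:\ a(e)=i}\big[\Delta(e)+b(\ell(e))\big]\Big\}\qquad(i=n-1,\dots,1), \tag{2}$$
and traces back a chain of total gain $b(1)$.

We restate the main theorem with explicit, unoptimized bounds.

**Theorem 3.1:** With either search, Algorithm 1 uses $O(Kn^6)$ steps, $O(Kn^3)$ family scores and $O(Kn)$ calls to the ordering rule. It maintains a moralized triangulation $H$ of $G$, and each added arc raises the width of $H$ by at most one.

**Proof:** The initial tree is found within these bounds by a standard spanning tree computation, and its skeleton is a moralized triangulation. Theorem 4.4 then gives both statements about $H$ by induction.

Call a round or an iteration of step 3 a *pass*. A pass examines $O(n^2)$ candidates. For each, one trial update gives the hull, block path, contaminated set and resulting width in $O(n^3)$ steps. Either search handles each candidate once, with at most $O(n)$ further work, and each chosen arc needs one more update. A pass therefore costs $O(n^5)$ steps and $O(n^2)$ family scores.

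All but at most two passes add an arc, and a pass that adds an arc starts with width at most $K$. A chordal graph of that width has at most $Kn$ edges, since each simplicial deletion removes at most $K$ of them. Such a pass thus starts with at most $Kn$ arcs in $G$. Arcs are never removed, so there are $O(Kn)$ passes. ∎

**Proof of Theorem 3.2:** The arcs of a separated chain have distinct heads, so their gains add. Consider the separated chains whose arcs all have $a(e)\ge i$. In such a chain, either all arcs have $a(e)\ge i+1$, or the first arc $e$ has $a(e)=i$ and the rest is an arbitrary separated chain starting at or after $\ell(e)$. By downward induction, (2) computes the best gain of these chains, so the returned chain is optimal.

By Theorem 5.4, a round raises the width by at most one. It starts below $K$ and so ends at or below $K$. Step 3 preserves this bound, and the treewidth of $G$ is at most the width of $H$. ∎

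## 7. Discussion and Future Work

We have proved the main theorem of EG for their own edge update and chain search, with no restriction on $K$. The same deletion sequence finds the nodes that the update needs and reduces its correctness to gluing cones onto a strip of triangles. The local bound (1) then extends the width guarantee to separated chains.

The correction does not require discarding any original chain that behaves as claimed. In each round one can try the original chain, keep it if the width rises by at most one, and use (2) otherwise. This takes polynomial time and always respects the bound $K$. It agrees with the algorithm of EG on every run in which their chain guarantee holds.

Example 5.2 refutes that guarantee for general networks and topological orderings. We have not determined whether a failure can occur in a run that starts from a tree and uses the particular ordering rule of EG. Neither of our two main theorems depends on the answer.
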